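# Clumps Grow on Trees: Error-Clumping Losses Are Hierarchical up to Polylogarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

The error-clumping classifier of Dekel and Shamir penalizes its $m$ slack variables with a quadratic form that discounts errors occurring together. We ask which losses can be expressed in this way. For every symmetric matrix with nonpositive off-diagonal entries and nonnegative row sums, we construct a single hierarchical clustering of the examples. Giving each cluster one shared slack variable reproduces the clumping loss of every predictor up to a factor of $O(\log^8 m)$. Conversely, every hierarchical loss with positive weights is a clumping loss. A factor of $\Omega(\log m/\log\log m)$ is sometimes necessary, and a polynomial factor can be necessary if positive off-diagonal entries are allowed. In the language of potential theory, the capacity of every finite grounded electrical network is within a polylogarithmic factor of a tree capacity. Earlier equivalences of this kind have constant factors but assume a regular geometry.

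## 1 Introduction

Suppose that a classifier will be repaired after training, by carving out the regions where it fails and handing them to specialists. A spam filter whose mistakes all fall on travel sites is easy to repair in this way, while a filter with equally many scattered mistakes is not. We would like a convex loss that can tell the two apart.

One option is to cluster the examples in advance and let the learner give up on an entire cluster for a fixed price. With a hierarchical clustering, it can do so at several resolutions. This looks rigid, since the regions are fixed before any label is seen.

Dekel and Shamir [5] proposed another option. They couple the slack variables of a support vector machine through a matrix $\Theta$, whose negative entries make an error cheaper when its neighbors are also errors. Neighborhoods may overlap in any pattern, and the optimization decides where a clump begins and ends. It is natural to ask how much this flexibility buys. *Can a well-chosen matrix of discounts express a notion of clump that no fixed hierarchy can?*

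We show that, up to polylogarithmic factors, it cannot. Let $\Theta$ be any symmetric matrix with nonpositive off-diagonal entries and nonnegative row sums. From $\Theta$ alone we build one hierarchy whose loss approximates the clumping loss for all labels and all predictors at once. The factor is $O(\log^8 m)$, regardless of the dimension of the data, the neighborhood graph and the magnitudes of the entries.

The result has consequences outside learning. The Green's function of a finite grounded network is comparable, on nonnegative vectors, to an ultrametric matrix. A finite reversible Markov chain, started from stationarity and run for an exponential time, hits every set with about the same probability as a percolation on a tree. Both comparisons hold up to polylogarithmic factors. We end with two examples that show the limits of the theorem.

### 1.1 Related Work

The closest results compare capacities in regular spaces with capacities on trees. Benjamini and Peres [4] did so for the interval, and Pemantle and Peres [12] for Euclidean space. Peres [13] deduced that Brownian paths are intersection-equivalent to certain branching processes. Arcozzi, Rochberg, Sawyer and Wick [2] treated Riesz-type kernels on Ahlfors-regular spaces. These works take the tree from a dyadic decomposition, and their constants depend on the geometry. We know of no earlier polylogarithmic comparison for arbitrary networks. The easy direction, that ultrametric matrices have inverses with our sign pattern, is due to Martínez, Michon and San Martín [10].

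Räcke [16] proved that a single tree approximates all the *cuts* of a graph up to polylogarithmic factors. Our theorem is an analogue for electrical capacities. We borrow the recursive scheme of Räcke, Shah and Täubig [17] (see also [1]), in which one cut balances a cluster and another separates the new boundary from the old. Quadratic energies force us to replace cuts by overlapping cutoff functions, and max-flow duality by Hardy inequalities.

Mixtures of trees or partitions are known to be useful for quadratic energies, for instance in oblivious routing [6] and in estimators based on random spanning forests [14]. A mixture does not in general yield a single hierarchy, even if it has only three partitions (Sec. 5.2). A single tree also cannot approximate a network on vectors of arbitrary sign, since a cycle embeds in a tree only with linear distortion [15, 7]. The one-sided slack constraints in [5] are what make our theorem possible.

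Our proofs also use Picone's inequality (see [8]), Maz'ya's dyadic truncation [11], and the peeling argument familiar from expander decompositions [18].

## 2 Clumping Losses and Hierarchical Losses

Let $m\ge2$. We call $\Theta=(\theta_{ij})\in\mathbb R^{m\times m}$ a *discount matrix* if it is symmetric, its off-diagonal entries are nonpositive, and its row sums are nonnegative. Put $c_{ij}=-\theta_{ij}$ for $i\ne j$, $c_{ii}=0$, and $\kappa^0=\Theta\mathbf 1$. Then

$$Q(f):=f^\top\Theta f=\sum_{\{i,j\}}c_{ij}(f_i-f_j)^2+\sum_i\kappa^0_if_i^2 .$$

A linear predictor $\mathbf w$ has hinge losses $\ell_i=\max\{0,1-y_i\langle\mathbf w,\mathbf x_i\rangle\}$. The objective of [5] is $\frac\lambda2\|\mathbf w\|^2+\frac1{2m}\operatorname{loss}_\Theta(\ell)$, where

$$\operatorname{loss}_\Theta(\ell)=\min\{Q(\xi):\xi\ge\ell\}.$$

The price of a unit loss on a set $S\subseteq[m]$ is its *capacity*, $\operatorname{cap}(S)=\operatorname{loss}_\Theta(\mathbf 1_S)$. If we view $c_{ij}$ as conductances and $\kappa_i^0$ as conductances to the ground, this is the effective conductance from $S$ to the ground.

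The matrix used in [5] has unit diagonal and entries $-\eta/(m-1)$ between neighbors, with $\eta\in[0,1]$. It satisfies $(1-\eta)I\preceq\Theta\preceq2I$, so for fixed $\eta<1$ its loss is already within a constant factor of $\|\ell\|^2$. Our question has content when the discounts are stronger, for example when $m-1$ is replaced by the largest neighborhood size and $\eta$ is close to one.

A *hierarchy* $\mathcal T$ is a finite list of nonempty subsets of $[m]$, called clusters, that includes every singleton and in which any two clusters are nested or disjoint. Repetitions are allowed. Inclusion, with ties broken in a fixed order, makes $\mathcal T$ a forest. Its *height* is the largest number of clusters that contain one point. Given weights $\omega_D\ge0$, define

$$\operatorname{loss}_{\mathcal T}(\ell)=\min\Big\{\sum_{D\in\mathcal T}\omega_D\beta_D^2\;:\;\beta\ge0,\ \sum_{D\in\mathcal T}\beta_D\mathbf 1_D\ge\ell\Big\}.$$

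Thus each cluster has one slack variable, shared by all of its examples.

**Proposition 1.** *For every hierarchy with positive weights there is a discount matrix $\Theta$ with $\operatorname{loss}_\Theta=\operatorname{loss}_{\mathcal T}$.*

This is essentially the observation of [10]. All proofs are in the supplementary material.

## 3 Building the Hierarchy

The construction works on subsets $\Omega\subseteq[m]$. For $g,\sigma:\Omega\to\mathbb R$, write

$$\mathcal E(g)=\sum_{\{i,j\}\subseteq\Omega}c_{ij}(g_i-g_j)^2,\qquad \sigma[g]=\sum_{i\in\Omega}\sigma_ig_i^2,$$

$$(Lg)_i=\sum_{j\in\Omega}c_{ij}(g_i-g_j),\qquad \Gamma(g)_i=\sum_{j\in\Omega}c_{ij}(g_i-g_j)^2 .$$

Products and inequalities of functions are pointwise, and $\bar f_A$ is the mean of $f$ on $A$. To split a set in a balanced way, we use the level sets of the following function.

**Lemma 1.** *Let $C\subseteq\Omega$ have $n\ge2$ points. There are $v:\Omega\to[0,1]$, $W:\Omega\to[0,\infty)$ and a nonempty $A\subseteq C$ such that*

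1. *$(L+W)v\ge0$;*
2. *$v=1$ on at least $n/16$ points of $C$, and $v\le1/3$ on at least $n/16$ points of $C$;*
3. *$W[f-\bar f_A]\le1728\,\mathcal E(f)$ for every $f:\Omega\to\mathbb R$.*

Fix the parameters

$$J=\lceil\log_{16/15}m\rceil,\qquad K=120J,\qquad N=9(J+1)\ln\big(4m(J+1)\big),\qquad \delta=\frac1{14KN},$$

and define the cutoffs $\chi_s^\pm(z)=\min\{1,(1\pm K(z-s))_+\}$. The function $\chi_s^+$ equals one for $z\ge s$, and $\chi_s^-$ equals one for $z\le s$. Both are positive only when $|z-s|<1/K$.

A node of the recursion has a *core* $C$, a *domain* $\Omega\supseteq C$, and a *boundary weight* $\kappa:\Omega\to[0,\infty)$. Cores at the same depth are disjoint, but domains may overlap. The boundary weight records the cost of the cutoffs made so far.

**Algorithm 1.** Start from $([m],[m],\kappa^0)$. At a node $(C,\Omega,\kappa)$ with $|C|=1$, output the cluster $D=C$. At any other node, do the following, with fresh randomness and with $\mathcal E,L,\Gamma$ taken on $\Omega$.

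1. Take $v,W,A$ from Lemma 1. Draw $s$ uniformly from $[\frac25,\frac35]$. Set $\varphi^\pm=\chi_s^\pm(v)$ and $F=\Gamma(\varphi^+)+\Gamma(\varphi^-)$.
2. Let $u$ minimize
$$V(u)=\mathcal E(u)+\delta\,\kappa[u]+K^{-1}F[1-u]$$
over $\mathbb R^\Omega$. By clipping, take $0\le u\le1$.
3. Draw $t$ uniformly from $[\frac25,\frac35]$. Set $\psi^\pm=\chi_t^\pm(u)$ and $Y=\Gamma(\psi^+)+\Gamma(\psi^-)$.
4. Output the cluster $D=\{i\in C:u_i\ge t\}$, unless it is empty.
5. For each $\alpha,\gamma\in\{+,-\}$, with $\operatorname{sgn}0=+$, put
$$C'=\{i\in C:\operatorname{sgn}(u_i-t)=\alpha,\ \operatorname{sgn}(v_i-s)=\gamma\},$$
$$\Omega'=\{i\in\Omega:\psi_i^\alpha>0,\ \varphi_i^\gamma>0\},\qquad \kappa'=(\kappa+F+Y)|_{\Omega'}.$$
If $C'\neq\emptyset$, recurse on $(C',\Omega',\kappa')$.

Step 1 shrinks the core and creates a new boundary $F$. Steps 2 and 3 separate the points better connected to the new boundary from those better connected to the old one.

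By Lemma 1, $|C'|\le\frac{15}{16}|C|$, so the recursion has depth at most $J$. The core of each child lies inside $D$ or is disjoint from it. Hence the output is a hierarchy of height at most $J+1$. The construction uses polynomially many eigenvector computations and convex quadratic programs, which we assume are solved exactly.

## 4 Approximating the Clumping Loss

We charge each cluster the price that $\Theta$ itself would charge, $\omega_D=\operatorname{cap}(D)$. With these weights, no shallow hierarchy can underestimate the clumping loss by much. The difficulty is the other direction, since every one of the exponentially many cheap sets must remain cheap.

**Theorem 1.** *Let $\Theta$ be a discount matrix. With probability at least $1/2$, Algorithm 1 outputs a hierarchy $\mathcal T$ of height $h=O(\log m)$ with the following properties, where $\omega_D=\operatorname{cap}(D)$ and the implied constants are universal.*

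*(a) For every $\ell\ge0$,*
$$\frac1h\operatorname{loss}_\Theta(\ell)\;\le\;\operatorname{loss}_{\mathcal T}(\ell)\;\le\;O(\log^7m)\operatorname{loss}_\Theta(\ell).$$

*(b) Every $S\subseteq[m]$ can be covered by clusters whose capacities sum to at most $O(\log^8m)\operatorname{cap}(S)$.*

In particular, training with $\operatorname{loss}_{\mathcal T}$ in place of $\operatorname{loss}_\Theta$ minimizes the objective of [5] up to a factor of $O(\log^8m)$.

The purpose of clumping is to make the errors coverable by few holes. Fix any family of admissible holes that covers the sample, and let $H(S)$ be the least number of holes that cover $S$. We say that a positive semidefinite matrix *counts holes within $\Lambda$* if, after multiplication by a scalar, $H(S)\le\operatorname{cap}(S)\le\Lambda H(S)$ for all $S$. A partition of the sample counts holes within $\Lambda$ if each cell lies in a hole and each hole meets at most $\Lambda$ cells. The number of cells that meet $S$ is then between $H(S)$ and $\Lambda H(S)$.

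**Corollary 1.** *If some discount matrix counts holes within $\Lambda$, then some partition counts holes within $O(\Lambda^2\log^{16}m)$.*

So whenever discounts count holes within a polylogarithmic factor, an ordinary flat clustering does too. The next two corollaries concern networks and Markov chains.

**Corollary 2.** *Let $\Theta$ be an invertible discount matrix, let $\mathcal T$ be as in Theorem 1, and let $U=\sum_{D\in\mathcal T}\mathbf 1_D\mathbf 1_D^\top/\operatorname{cap}(D)$. For every $\mu\ge0$,*
$$\frac1h\,\mu^\top U\mu\;\le\;\mu^\top\Theta^{-1}\mu\;\le\;O(\log^7m)\,\mu^\top U\mu .$$

**Corollary 3.** *Start an irreducible reversible continuous-time Markov chain on $[m]$ from its stationary distribution, and let $\mathcal R$ be the set of states it visits before an independent exponential time. There is a rooted tree with leaf set $[m]$, and an independent edge percolation on it, such that the set $\mathcal P$ of leaves connected to the root satisfies*
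$$\Omega\Big(\frac1{\log m}\Big)\le\frac{\Pr(\mathcal P\cap S\ne\emptyset)}{\Pr(\mathcal R\cap S\ne\emptyset)}\le O(\log^7m)\qquad\text{for every nonempty }S\subseteq[m].$$

## 5 Examples

### 5.1 The Cube Costs Almost a Logarithm

Let the sample be $\{0,1\}^d$, so that $m=2^d$. Let $\Theta$ have diagonal entries $d+1$, entries $-1$ between points at distance one, and zeros elsewhere. Every subcube of small codimension is then cheap relative to its size, and no hierarchy can accommodate all of these subcubes.

**Theorem 2.** *For this $\Theta$, if a hierarchy with arbitrary weights satisfies $\operatorname{loss}_\Theta\le\operatorname{loss}_{\mathcal T}\le\Lambda\operatorname{loss}_\Theta$, then $\Lambda=\Omega(\log m/\log\log m)$.*

### 5.2 Rows, Columns and Surcharges

Let $n\ge4$ be a perfect square, and take the $m=n^2$ points $\mathbf e_r+\mathbf e_{n+c}\in\mathbb R^{2n}$, where $r\in[n]$ is the row and $c\in[n]$ is the column. The holes are the closed Euclidean balls of radius $\sqrt{1-1/n}$.

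**Theorem 3.** *On this sample, the best factor within which holes can be counted is*

*(a) at most $3$ for positive definite matrices;*

*(b) between $\Omega(m^{1/4}/\log^8m)$ and $3m^{1/4}$ for discount matrices;*

*(c) between $\sqrt m/2$ and $\sqrt m$ for partitions.*

By (a), (b) and Proposition 1, a convex quadratic loss that also places *surcharges* on some pairs of errors can be polynomially far from every hierarchical loss. By (b) and (c), the square in Corollary 1 is necessary.

## 6 Discussion

Discount matrices and hierarchies express the same losses up to polylogarithmic factors. The worst-case factor lies between $\Omega(\log m/\log\log m)$ and $O(\log^8m)$, and we do not know its exact order. Our constants are large. The comparison concerns values of the loss, and does not imply that the two trained predictors are close.

Sec. 5.2 shows that the restriction comes from the signs of the entries, since convexity alone does not impose it. A quadratic clumping loss that is to go substantially beyond hierarchical clustering, with nonnegative row sums, must make some pairs of errors more expensive.

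# Supplementary Material

## A Energy Inequalities

Clipping a function to $[0,1]$, or taking its absolute value, increases neither $\mathcal E$ nor $Q$. In particular, $\operatorname{cap}(S)=Q(p_S)$ for some $p_S$ with $\mathbf 1_S\le p_S\le1$. Since $|\max_k a_k-\max_k b_k|\le\max_k|a_k-b_k|$, we also have

$$\mathcal E(\max_kg^k)\le\sum_k\mathcal E(g^k),\qquad Q(\max_kg^k)\le\sum_kQ(g^k).\tag{1}$$

**Lemma 2 (Hardy inequality).** *Let $W,\sigma\ge0$, and let $p:\Omega\to[0,M]$ satisfy $(L+W)p\ge\sigma$. Then $\sigma[g]\le M(\mathcal E(g)+W[g])$ for every $g$.*

*Proof.* Adding $\varepsilon>0$ to $p$ and $M$ preserves the hypothesis, so by letting $\varepsilon\to0$ we may assume $p>0$. Then

$$\frac{\sigma[g]}M\le\sum_i\frac{g_i^2}{p_i}\big((L+W)p\big)_i=W[g]+\sum_{\{i,j\}\subseteq\Omega}c_{ij}\Big(g_i^2+g_j^2-\frac{p_j}{p_i}g_i^2-\frac{p_i}{p_j}g_j^2\Big).$$

By the AM–GM inequality, the last parenthesis is at most $(g_i-g_j)^2$. ∎

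**Lemma 3 (cost of a cutoff).** *Let $W\ge0$, and let $u:\Omega\to[0,1]$ satisfy $(L+W)u\ge0$. If $\chi:[0,1]\to[0,1]$ is monotone and $K$-Lipschitz, then $\Gamma(\chi(u))[g]\le2K(\mathcal E(g)+W[g])$ for every $g$.*

*Proof.* Replacing $\chi$ by $1-\chi$ does not change $\Gamma$, so assume that $\chi$ is nonincreasing. The function $\Phi(z)=K\int_0^z\chi$ is concave and nondecreasing, takes values in $[0,K]$, and satisfies $\Phi(z)\ge z\Phi'(z)$. Moreover,

$$\Phi(z)-\Phi(z')-\Phi'(z)(z-z')=K\int_z^{z'}\big(\chi(z)-\chi(r)\big)\,dr\ge\tfrac12\big(\chi(z)-\chi(z')\big)^2 .$$

The inequality holds because a nonnegative $K$-Lipschitz function with endpoint values $0$ and $y$ has integral at least $y^2/(2K)$. Take $z=u_i$ and $z'=u_j$, multiply by $c_{ij}$, and sum over $j$. This gives

$$(L+W)\Phi(u)\ge\Phi'(u)\,(L+W)u+\tfrac12\Gamma(\chi(u))\ge\tfrac12\Gamma(\chi(u)).$$

Now apply Lemma 2 with $p=\Phi(u)$. ∎

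**Proof of Lemma 1.** Set $A_0=C$. As long as $|A_r|>n/2$, we peel off part of $A_r$ as follows.

Let $\lambda_r$ be the minimum of $\mathcal E(f)$ subject to $\sum_{i\in A_r}(f_i-\bar f_{A_r})^2=1$. The minimum is attained, as one sees by first minimizing over the coordinates outside $A_r$. Shift a minimizer so that zero is a median of its values on $A_r$. Then

$$\mathcal E(f_+)+\mathcal E(f_-)\le\mathcal E(f)\le\lambda_r\sum_{i\in A_r}f_i^2 .$$

Hence some $g\in\{f_+,f_-\}$ is not identically zero on $A_r$ and satisfies $\mathcal E(g)\le\lambda_r\sum_{i\in A_r}g_i^2$. It vanishes on at least half of $A_r$.

For $k\in\mathbb Z$ put

$$g^k=\min\{1,(2^{1-k}g-1)_+\},\qquad n_k=|\{i\in A_r:g_i\ge2^k\}|,\qquad\Sigma=\sum_k4^kn_k .$$

Then $\frac13\sum_{i\in A_r}g_i^2\le\Sigma<\infty$. We have $g=\sum_k2^{k-1}g^k$, and each term is a nondecreasing function of $g$, so $\sum_k4^{k-1}\mathcal E(g^k)\le\mathcal E(g)$. Therefore

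$$\sum_k4^k\mathcal E(g^k)\le12\lambda_r\Sigma,\qquad\sum_k4^kn_{k-1}=4\Sigma .$$

Draw $k$ with probability $4^kn_k/\Sigma$. Each of the events $\mathcal E(g^k)>24\lambda_rn_k$ and $n_{k-1}>8n_k$ has probability less than $1/2$. Fix $k$ with $n_k\ge1$ for which neither occurs, and set

$$q^r=g^k,\qquad Z_r=\{i\in A_r:g_i\ge2^k\},\qquad A_{r+1}=\{i\in A_r:g_i<2^{k-1}\}.$$

Then $q^r=1$ on $Z_r$, $q^r=0$ on $A_{r+1}$, and $\mathcal E(q^r)\le24\lambda_r|Z_r|$. Also $|A_{r+1}|\ge|A_r|/2$ and $1\le|A_r\setminus A_{r+1}|\le8|Z_r|$.

Let $A$ be the final set, and put $Z=\bigcup_rZ_r$, $q=\max_rq^r$ and $\lambda=\max_r\lambda_r$. We have $n/4<|A|\le n/2$ and $|Z|\ge n/16$. The function $q$ is one on $Z$ and zero on $A$, and $\mathcal E(q)\le24\lambda n$ by (1).

Set $W=1728\lambda\mathbf 1_A$. For the index $r$ with $\lambda_r=\lambda$ we have $A\subseteq A_r$, so every $f$ satisfies

$$\lambda\sum_{i\in A}(f_i-\bar f_A)^2\le\lambda\sum_{i\in A_r}(f_i-\bar f_{A_r})^2\le\mathcal E(f).$$

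This is property 3.

If $\lambda=0$, then $Lq=0$ and $v=q$ has properties 1 and 2. Otherwise, let $v$ minimize $\mathcal E(v)+W[v]$ subject to $v\ge1$ on $Z$, and clip it to $[0,1]$. Increasing any coordinate is feasible, so $(L+W)v\ge0$. Comparison with $q$ gives $W[v]\le24\lambda n$, that is, $\sum_{i\in A}v_i^2\le n/72$. Thus $v>1/3$ on at most $n/8$ points of $A$, and property 2 follows. ∎

## B Proof of Theorem 1

We first show that the domains rarely overlap, and that capacities can be bounded within a domain.

**Lemma 4.** *With probability at least $1/2$, every point lies in the domains of at most $N$ nodes.*

*Proof.* Fix a point $i$, and let $M_k$ be the number of nodes at depth $k$ whose domain contains it. Such a node passes $i$ to at most four child domains. It passes $i$ to more than one only if $|v_i-s|<1/K$ or $|u_i-t|<1/K$, which has probability at most $20/K=1/(6J)$. For $0\le z\le1/3$, the moment generating function of the number of these children is therefore at most

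$$e^z\Big(1+\frac{e^{3z}-1}{6J}\Big)\le e^{z(1+1/J)}.$$

Given the earlier levels, the nodes at depth $k$ act independently. Hence $\mathbb Ee^{zM_{k+1}}\le\mathbb Ee^{z(1+1/J)M_k}$. Since $M_0=1$ and $(1+1/J)^J/9<1/3$, iteration gives $\mathbb Ee^{M_k/9}\le e^{1/3}<2$ for all $k\le J$. By Markov's inequality, $M_k>N/(J+1)$ has probability at most $1/(2m(J+1))$. A union bound over $i$ and $k$ completes the proof. ∎

**Lemma 5.** *Let $(C,\Omega,\kappa)$ be a node and let $S\subseteq C$. If $g:\Omega\to[0,\infty)$ is at least one on $S$, then $\operatorname{cap}(S)\le2\mathcal E(g)+2\kappa[g]$.*

*Proof.* Attach a function $\Psi:[m]\to[0,1]$ to each node. At the root, $\Psi=1$. At a child, $\Psi'=\min\{\Psi,\psi^\alpha,\varphi^\gamma\}$ on the parent's domain, and $\Psi'=0$ elsewhere. Then $\Psi=1$ on $C$ and $\{\Psi>0\}=\Omega$. We claim that

$$\kappa_i^0+\sum_{j\in[m]}c_{ij}(\Psi_i-\Psi_j)_+^2\le\kappa_i\qquad(i\in\Omega).\tag{2}$$

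This holds at the root. Consider a child and a point $i\in\Omega'$. If $j\notin\Omega$, then $\Psi'_i-\Psi'_j\le\Psi_i-\Psi_j$. If $j\in\Omega$, then $\Psi'_i-\Psi'_j$ is at most the corresponding difference of whichever of $\Psi,\psi^\alpha,\varphi^\gamma$ is smallest at $j$. So the left side of (2) grows by at most $Y_i+F_i$, which proves the claim.

Extend $g$ by zero. For a pair with $\Psi_i\ge\Psi_j$,

$$(\Psi_ig_i-\Psi_jg_j)^2\le2g_i^2(\Psi_i-\Psi_j)^2+2\Psi_j^2(g_i-g_j)^2,$$

and the last term vanishes unless both points lie in $\Omega$. Summing and using (2) gives $Q(\Psi g)\le2\kappa[g]+2\mathcal E(g)$. Finally, $\Psi g\ge\mathbf 1_S$. ∎

The main step is the following decomposition.

**Lemma 6.** *On the event of Lemma 4, every $f\in\mathbb R^m$ can be written as $\sum_{D\in\mathcal T}\beta_D\mathbf 1_D$ with real coefficients satisfying*
$$\sum_{D\in\mathcal T}\operatorname{cap}(D)\,\beta_D^2\le O(KN^3)\,Q(f).$$

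*Proof.* Give each node two numbers $a$ and $b$. At the root, $a=0$. At an internal node, $b=\bar f_A$. Its children with $\alpha=+$ receive $a'=b$, and those with $\alpha=-$ receive $a'=a$. At a leaf with core $\{i\}$, $b=f_i$.

The coefficient of a node's cluster $D$ is $\beta=b-a$. Along the nodes whose cores contain $i$, the value of $a$ changes by $\beta$ when $i\in D$ and is otherwise unchanged. The coefficients of the clusters containing $i$ therefore telescope to $f_i$.

For each node put $X=\kappa[f-a]$. At an internal node also put

$$P=\mathcal E(f)+\delta X,\qquad R=\mathcal E(f)+K^{-1}F[f-b].$$

Lemmas 3 and 1 give $F[f-b]\le4K(\mathcal E(f)+W[f-b])=O(K)\mathcal E(f)$. Hence $R=O(\mathcal E(f))$.

*Step 1: the cost of one cluster.* We claim that

$$\operatorname{cap}(D)\,\beta^2=O\big(X+\mathcal E(f)/\delta\big).\tag{3}$$

Assume $\beta\ne0$. At a leaf, apply Lemma 5 with $g=|f-a|/|\beta|$. At an internal node, Lemma 5 with $g=3u$ gives $\operatorname{cap}(D)\le18V(u)/\delta$. By the minimality of $u$,

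$$V(u)\le V\Big(\frac{f-a}{b-a}\Big)=\frac{R+\delta X}{\beta^2}.$$

This proves (3).

*Step 2: the growth of $X$ at an internal node.* The optimality condition for $u$ can be written in two ways:

$$(L+\delta\kappa)u=K^{-1}F\,(1-u),\qquad(L+K^{-1}F)(1-u)=\delta\kappa u.\tag{4}$$

Both right sides are nonnegative. The cutoffs $\psi^\pm$ are monotone $K$-Lipschitz functions of $u$, and also of $1-u$. Lemma 3 therefore gives

$$Y[f-a]\le4KP,\qquad Y[f-b]\le4KR .$$

Let $\Omega^\pm=\{\psi^\pm>0\}$. Since $K\ge15$, we have $1-u\ge1/3$ on $\Omega^-$ and $u\ge1/3$ on $\Omega^+$. Applying Lemma 2 to the two equations in (4) gives

$$(F\mathbf 1_{\Omega^-})[f-a]\le3KP,\qquad(\kappa\mathbf 1_{\Omega^+})[f-b]\le3R/\delta .$$

Define the nonnegative function

$$\Delta=\mathbf 1_{\Omega^-}(F+Y)(f-a)^2+\mathbf 1_{\Omega^+}(\kappa+F+Y)(f-b)^2,$$

extended by zero outside $\Omega$. The four bounds above, together with $F[f-b]\le KR$ and $K\le1/\delta$, yield

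$$\sum_i\Delta(i)\le7KP+(5K+3/\delta)R\le7K\delta X+O(1/\delta)\,\mathcal E(f).\tag{5}$$

For every child and every $i\in\Omega'$, the definitions of $\kappa'$ and $a'$ give

$$\kappa_i'(f_i-a')^2\le\kappa_i(f_i-a)^2+\Delta(i).\tag{6}$$

*Step 3: summing over nodes.* Index the nodes by $\nu$, and set $\Delta_\nu=0$ at leaves. By (6), the contribution of a point $i$ to any one $X_\nu$ is at most $\kappa_i^0f_i^2+\sum_{\nu'}\Delta_{\nu'}(i)$. Each point, and hence each pair, lies in at most $N$ domains. So $\sum_\nu\mathcal E_\nu(f)\le NQ(f)$, and by (5),

$$\sum_\nu X_\nu\le N\Big(Q(f)+7K\delta\sum_\nu X_\nu+O(N/\delta)\,Q(f)\Big).$$

Since $7K\delta N=1/2$, this gives $\sum_\nu X_\nu=O(N^2/\delta)Q(f)=O(KN^3)Q(f)$. Summing (3) over the nodes completes the proof. ∎

**Lemma 7 (rounding).** *In a weighted hierarchy of height $h$, every set $S$ has a cover by clusters of total weight at most $h\operatorname{loss}_{\mathcal T}(\mathbf 1_S)$.*

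*Proof.* Let $\beta$ be optimal. By Cauchy–Schwarz, $\sum_{D\ni i}h\beta_D^2\ge1$ for each $i\in S$. Assign to $D$ the interval $(z_D,z_D+h\beta_D^2]$, where $z_D$ is the sum of $h\beta_{D'}^2$ over its proper ancestors $D'$. For each $i\in S$, the intervals of the clusters containing $i$ cover $(0,1]$. So the clusters whose intervals contain a uniform random point of $(0,1]$ cover $S$. Their expected total weight is at most $h\sum_D\omega_D\beta_D^2$. ∎

**Proof of Theorem 1.** Assume the event of Lemma 4. Let $\xi$ attain $\operatorname{loss}_\Theta(\ell)$, and decompose it by Lemma 6. The positive parts of the coefficients are feasible for $\operatorname{loss}_{\mathcal T}(\ell)$. Since $KN^3=O(\log^7m)$, the upper bound in (a) follows.

For the lower bound, let $\beta$ attain $\operatorname{loss}_{\mathcal T}(\ell)$. Split $\mathcal T$ by depth into $h$ layers of disjoint clusters. Let $\xi^k$ be the maximum of $\beta_Dp_D$ over the clusters in layer $k$. Then $\sum_k\xi^k\ge\ell$, and by Cauchy–Schwarz and (1),

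$$Q\Big(\sum_k\xi^k\Big)\le h\sum_kQ(\xi^k)\le h\sum_D\operatorname{cap}(D)\beta_D^2 .$$

Part (b) follows from (a) and Lemma 7. ∎

## C Proofs of Proposition 1 and the Corollaries

**Proof of Proposition 1.** Allowing negative $\beta_D$ does not change $\operatorname{loss}_{\mathcal T}$, since we may take positive parts. Let $z_D$ be the sum of the coefficients of $D$ and its ancestors. Then

$$\sum_D\omega_D\beta_D^2=\sum_D\omega_D(z_D-z_{\operatorname{parent}(D)})^2,$$

where a missing parent has value zero. This form in $z$ is given by a positive definite discount matrix, and the values of $z$ at the leaves are the coordinates of $\sum_D\beta_D\mathbf 1_D$.

Minimizing over one variable $k$ replaces each entry $\theta_{ij}$ by $\theta_{ij}-\theta_{ik}\theta_{kj}/\theta_{kk}$, and each row sum $\kappa_i$ by $\kappa_i-\theta_{ik}\kappa_k/\theta_{kk}$. The result is again a positive definite discount matrix. Eliminating all the non-leaf variables gives $\Theta$. ∎

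**Proof of Corollary 1.** By Theorem 1(b), the sample points in each hole can be covered by clusters of total capacity at most $B=O(\Lambda\log^8m)$. Every cluster has capacity at least one. So this cover has at most $B$ clusters, each of capacity at most $B$.

The maximal clusters of capacity at most $B$ therefore partition $[m]$, and each hole meets at most $B$ of them. Since $H\le\operatorname{cap}$, each of them splits into at most $B$ cells that lie in holes. A hole meets at most $B^2$ of these cells. ∎

**Proof of Corollary 2.** For an invertible discount matrix, a hierarchy with positive weights, and $\mu\ge0$,

$$\begin{aligned}\sup_{\ell\ge0}\big(2\mu^\top\ell-\operatorname{loss}_\Theta(\ell)\big)&=\sup_{\xi\ge0}\big(2\mu^\top\xi-Q(\xi)\big)=\mu^\top\Theta^{-1}\mu,\\ \sup_{\ell\ge0}\big(2\mu^\top\ell-\operatorname{loss}_{\mathcal T}(\ell)\big)&=\sum_D(\mu^\top\mathbf 1_D)^2/\omega_D .\end{aligned}\tag{7}$$

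In the first line, the constraint $\xi\ge0$ can be dropped because $Q(|\xi|)\le Q(\xi)$. Both losses are homogeneous of degree two, so multiplying a loss by a constant divides the supremum by that constant. The claim now follows from Theorem 1(a). ∎

**Proof of Corollary 3.** Let $\mathsf G$ be the generator, $\pi$ the stationary distribution, and $\tau$ the mean of the exponential time. Then $\Theta=\operatorname{diag}(\pi)(I-\tau\mathsf G)$ is an invertible discount matrix with row sums $\pi$.

Let $p_i$ be the probability, starting from $i$, of visiting $S$ before the exponential time. Then $p=1$ on $S$, $\Theta p=0$ off $S$, and $\Theta p\ge0$ on $S$. So $p$ attains $\operatorname{cap}(S)$, and

$$\operatorname{cap}(S)=p^\top\Theta p=\mathbf 1^\top\Theta p=\pi^\top p=\Pr(\mathcal R\cap S\neq\emptyset).$$

For a probability vector $\mu$ supported on $S$, Cauchy–Schwarz gives $1=(\mu^\top p)^2\le(\mu^\top\Theta^{-1}\mu)\operatorname{cap}(S)$, with equality at $\mu=\Theta p/\operatorname{cap}(S)$. Thus $\min_\mu\mu^\top\Theta^{-1}\mu=1/\operatorname{cap}(S)\ge1$.

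Join the roots of the forest $\mathcal T$ to a new root. Let $r_D$ be the sum of $1/\operatorname{cap}(D')$ over $D$ and its ancestors in $\mathcal T$, and give the new root the value $r=1$. Retain the edge above $D$ with probability $r_{\operatorname{parent}(D)}/r_D\le1$.

We use Lyons' theorem [9], in the form of [3, Theorem 4.1]. Let $\mathsf K_{ij}$ be the reciprocal of the probability that the common part of the paths from the root to the leaves $i$ and $j$ is retained, doubled when $i=j$. The theorem states that $\Pr(\mathcal P\cap S\ne\emptyset)$ is between one and two times $1/\min_\mu\mu^\top\mathsf K\mu$, where $\mu$ ranges over probability vectors on $S$.

In our tree, $U_{ij}\le\mathsf K_{ij}\le2(1+U_{ij})$. By Corollary 2 and $\mu^\top\Theta^{-1}\mu\ge1$,

$$\frac{\mu^\top\Theta^{-1}\mu}{O(\log^7m)}\le\mu^\top\mathsf K\mu\le2(1+h)\,\mu^\top\Theta^{-1}\mu .$$

Minimizing over $\mu$ proves the claim. ∎

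## D Proofs for the Examples

**Proof of Theorem 2.** The weights are positive, because $\Theta$ is positive definite. Write

$$G(S)=\mathbf 1_S^\top\Theta^{-1}\mathbf 1_S,\qquad T(S)=\sum_D|D\cap S|^2/\omega_D .$$

By (7), $T(S)\le G(S)\le\Lambda T(S)$. Also $G([m])=m$.

Let $B=\sum_{r\le d/10}\binom dr\le2^{0.47d}$ and $\varepsilon=2^{-0.03d}$. Call a set *small* if it has at most $2^{d/2}$ points, and *large* otherwise. A Walsh character of degree $r$ is an eigenvector of $\Theta$ with eigenvalue $1+2r$. After normalization, its squared inner product with $\mathbf 1_S$ is at most $|S|^2/m$. Hence every small $S$ satisfies

$$G(S)\le B|S|^2/m+5|S|/d\le(\varepsilon+5/d)|S| .$$

The maximal small clusters are disjoint. Applying $T\le G$ to each of them, and then to $[m]$, gives

$$\sum_{D\text{ small}}\frac{|D|^2}{\omega_D}\le(\varepsilon+5/d)\,m,\qquad\sum_{D\text{ large}}\frac{|D|^2}{\omega_D}\le m .$$

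Let $d$ be large and $k=\lceil10\ln d\rceil$. Form a random subcube $S$ by fixing $k$ random distinct coordinates to random values. Two points at Hamming distance $r$ both lie in $S$ with probability at most $2^{-k}(1-r/d)^k$. For $r>d/10$ this is at most $2^{-k}/d$.

It follows that $\mathbb E|D\cap S|^2\le2^{-k}|D|^2$ for every $D$. For large $D$,

$$\mathbb E|D\cap S|^2\le2^{-k}\big(B|D|+|D|^2/d\big)\le2^{-k}(\varepsilon+1/d)|D|^2 .$$

Since $|S|=2^{-k}m$, some subcube has $T(S)\le(2\varepsilon+6/d)|S|$. On the other hand, $G(S)\ge|S|^2/Q(\mathbf 1_S)=|S|/(k+1)$. Thus $\Lambda=\Omega(d/\log d)$. ∎

**Proof of Theorem 3.** Call a row or a column a *line*. Each line fits in a hole. Two points that share no line are at distance $2$, so they fit in no common hole. The sample points in a hole therefore lie on one line, and $H(S)$ is the least number of lines covering $S$. By König's theorem, $S$ contains $H(S)$ points of which no two share a line.

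*(a)* Take $\Theta=(I+\sum_l\mathbf 1_l\mathbf 1_l^\top)^{-1}$, where $l$ ranges over the lines. Then

$$\xi^\top\Theta\xi=\min\Big\{\|z\|^2+\sum_l\beta_l^2\;:\;z+\sum_l\beta_l\mathbf 1_l=\xi\Big\}.$$

Setting $\beta_l=1$ on an optimal cover shows that $\operatorname{cap}(S)\le H(S)$. Conversely, each of the $H(S)$ points above has three variables of its own, which must sum to at least one. So $\operatorname{cap}(S)\ge H(S)/3$.

*(b)* For the upper bound, group the columns into strips of width $\sqrt n$. Give each strip weight $\sqrt n$. Give weight one to each intersection of a row with a strip, and to each singleton. Every line has a cover of weight $\sqrt n$, so $\operatorname{loss}_{\mathcal T}(\mathbf 1_S)\le\sqrt n\,H(S)$. Since $\omega_D\ge H(D)$, Lemma 7 gives $H(S)\le3\operatorname{loss}_{\mathcal T}(\mathbf 1_S)$. Proposition 1 turns this loss into a discount matrix that counts holes within $3\sqrt n$.

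For the lower bound, suppose a discount matrix counts holes within $\Lambda$. By Theorem 1(b), each line has a cover by clusters with $\sum_DH(D)\le B$, where $1\le B=O(\Lambda\log^8m)$. For each point $i$, choose a cluster $R_i\ni i$ from the cover of its row and a cluster $C_i\ni i$ from the cover of its column. These two clusters are nested. By symmetry, assume that $R_i\subseteq C_i$ for at least half of the points.

A row's cover has at most $B$ clusters. So in each row there are at most $n/4$ points $i$ for which $R_i$ contains fewer than $n/(4B)$ points of that row. After discarding these points, at least $n^2/4$ points with $R_i\subseteq C_i$ remain, and some column contains at least $n/4$ of them.

Let $S$ be the union of that column's cover. Then $H(S)\le B$, and $S$ has at least $n/(4B)$ points in each of at least $n/4$ rows. A cover of $S$ by lines must use all of those rows or at least $n/(4B)$ columns. Hence $B\ge n/(4B)$, that is, $B\ge\sqrt n/2$.

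*(c)* The partition into rows achieves the factor $n$. In any admissible partition, every cell lies in a line. By symmetry, assume that at least half of the points belong to cells contained in rows. Some column contains at least $n/2$ such points, and they lie in distinct cells. ∎
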